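# Global Convergence of One-Level Coordination Algorithms under Acute-Angle Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-level (interaction prediction) algorithm replaces the constraints of a problem by simpler model constraints and uses their multipliers as the next prices. Cohen proved its convergence for a quadratic cost and affine equalities. We prove global convergence, with small enough steps, for nonlinear convex programs in Hilbert spaces with cone constraints and Lipschitz derivatives, under either of two angle conditions between the model and the true constraints.

The first condition requires a strongly convex cost. It allows any closed convex feasible set and step-dependent cores, reduces to Cohen's condition in the quadratic case, and extends to saddle-point problems. The second involves neither the cost nor strong convexity. It requires a sufficiently heavy core, and the variables of the model must be free of implicit constraints and nonsmooth costs.

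For affine constraints in finite dimension and a Euclidean core, the second condition is necessary and sufficient for stable convergence irrespective of the cost and of the remaining variables. Finally, every finite-dimensional system of independent linear equalities has a fully decomposed model with which the algorithm solves every smooth convex problem having a nonempty bounded solution set.

**Key Words.** Convex programming, auxiliary problem principle, interaction prediction, decomposition, saddle points, global convergence.

## 1. Introduction

Two ways of coordinating subproblems have coexisted since the work of Takahara (Ref. 1) and of Mesarovic and associates (Ref. 2). In price coordination, the coupling constraints are dualized, and an upper level adjusts the multipliers. In interaction prediction, each constraint is handed to a subproblem, which enforces a simplified model of it and returns the multiplier. The second method is still applied to large industrial problems (Ref. 3).

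Cohen (Ref. 4) derived both methods from the auxiliary problem principle. His theorems on price coordination cover nonlinear programs with a strongly convex cost. His theorem on prediction, or *one-level*, algorithms covers only a quadratic cost and affine equalities, with no feasible set. He left three related matters open:

- the convergence of the underlying saddle-point algorithm with a general core;
- the constraint qualification for the successive auxiliary problems;
- the compatibility of his convergence condition with a decomposable model.

The difficulty is that the core of a one-level algorithm is linear in the multiplier, so it supplies no evident distance to the solution.

Renaud and Cohen (Ref. 5) later treated nonsymmetric auxiliary operators, under a condition relating their nonsymmetric part to the main operator, and applied the result to the parallel Arrow–Hurwicz algorithm; see also Mataoui (Ref. 6). The one-level iteration reappears in optimality condition decomposition (Ref. 7) and in sequential convex programming with inexact Jacobians (Ref. 8), where the convergence theory is local. Global results exist for one-shot methods, in which a state equation comes with a contractive solver (Ref. 9). They also exist for the transformed primal-dual methods of Chen and Wei (Ref. 10), which use the exact linear constraint operator and unconstrained multipliers. We know of no global theorem for the one-level algorithm with an inexact model and nonlinear inequality constraints.

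We give two such theorems, based on two Lyapunov functionals. The first functional is built from the problem. It is the sum of a primal gap and a dual gap, as used by Hong and Luo for another algorithm (Ref. 11), and it equals Cohen's functional in the quadratic case. The second is built from the core, through a nonlinear version of the change of variables in Ref. 10. In both cases, the descent inequality also proves that the next auxiliary problem has a solution and a multiplier.

Section 2 treats general saddle cores, and Section 3 specializes the result to constrained minimization. Section 4 removes strong convexity and gives a converse. Section 5 constructs decomposable models. The proofs are in the Appendix.

## 2. Auxiliary Problem Principle with a General Saddle Core

**2.1. Preliminaries.** Let $\mathcal U^f$ and $\mathcal P^f$ be nonempty, closed, convex subsets of real Hilbert spaces $\mathcal U$ and $\mathcal P$. We write $z=(u,p)$ and $\mathcal Z^f=\mathcal U^f\times\mathcal P^f$.

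The functional $J_1$ is finite, convex, and lower semicontinuous on $\mathcal U^f$, and equals $+\infty$ elsewhere. The functional $\Phi$ and the cores $\Psi^k$ are continuously differentiable, and are convex in $u$ and concave in $p$ on $\mathcal Z^f$. Throughout, we assume that $\Phi+J_1$ has a saddle point $z^*=(u^*,p^*)$ on $\mathcal Z^f$.

For a differentiable convex functional $h$, put
$$\delta_h(x,y)=h(x)-h(y)-\langle h'(y),x-y\rangle .$$
We shall use the classical three-point identity
$$\delta_h(x,y^+)-\delta_h(x,y)=\delta_h(y,y^+)+\langle h'(y^+)-h'(y),y-x\rangle . \tag{1}$$
If $h'$ is strongly monotone with constant $\mu$, then
$$(\mu/2)\|x-y\|^2\le\delta_h(x,y)\le\|h'(x)-h'(y)\|^2/(2\mu). \tag{2}$$

**2.2. Basic Algorithm.** The following is Algorithm 4.1 of Ref. 4, with equal primal and dual steps.

**Algorithm 2.1**

(i) Start from any $z^0\in\mathcal Z^f$.

(ii) Given $z^k$, take for $z^{k+1}$ any saddle point on $\mathcal Z^f$ of
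$$z\mapsto\Psi^k(z)+\langle\epsilon^k\Phi'(z^k)-(\Psi^k)'(z^k),z\rangle+\epsilon^kJ_1(u). \tag{3}$$

Suppose that $\Phi$ is strongly convex in $u$. The response of the system to an additional linear cost $e$ is
$$U(p,e)=\arg\min_u\,[\Phi(u,p)+J_1(u)+\langle e,u\rangle],\qquad s(p,e)=\Phi'_p(U(p,e),p).$$
Let $H(p)=\min_u[\Phi(u,p)+J_1(u)]$ be the dual functional, $\bar H$ its maximum on $\mathcal P^f$, and $\mathcal P^*$ its set of maximizers. Define
$$F(z)=[\bar H-H(p)]+[\Phi(z)+J_1(u)-H(p)]\ge0 .$$

**Definition 2.1.** A core $\Psi$ is *compatible with the problem at $z$*, with constant $c>0$, if, for all $z^+\in\mathcal Z^f$ and all $t>0$,
$$\langle\Delta w,\Delta u\rangle-\langle\Delta y,\Delta p\rangle+2t\langle s(p,0)-s(p,\Delta w/t),\Delta p\rangle\ge c\|\Delta z\|^2 . \tag{4}$$
Here, $\Delta z=(\Delta u,\Delta p)=z^+-z$ and $(\Delta w,\Delta y)=\Psi'(z^+)-\Psi'(z)$.

The first two terms of (4) measure the convexity and concavity of the core. The third can make up for a complete lack of strong concavity.

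**Theorem 2.1.** Suppose that the following hold on $\mathcal Z^f$.

(i) $\Phi'_u(\cdot,p)$ is strongly monotone with constant $a$ and Lipschitz with constant $A+T\|p\|$. The mappings $\Phi'_u(u,\cdot)$, $\Phi'_p(u,\cdot)$, and $\Phi'_p(\cdot,p)$ are Lipschitz with constant $\tau$.

(ii) $H(p)\to-\infty$ as $\|p\|\to\infty$.

(iii) The derivatives $(\Psi^k)'$ are Lipschitz on bounded sets, uniformly in $k$.

(iv) Each $\Psi^k$ is compatible with the problem at $z^k$, with the same constant $c$.

Put
$$A^k=A+T\|p^k\|,\qquad M^k=A^k/2+\tau(3a+A^k+2\tau)/a,$$
and choose the steps so that, for some $\alpha>0$,
$$\alpha\le\epsilon^kM^k\le c/2. \tag{5}$$
Then, every auxiliary problem has a saddle point, $\{z^k\}$ is bounded, $\{F(z^k)\}$ is nonincreasing, and
$$(a/4)\|u^k-u^*\|^2\le F(z^k)=O(1/k). \tag{6}$$
All weak cluster points of $\{p^k\}$ lie in $\mathcal P^*$. If, on each bounded set, $\bar H-H(p)$ dominates a positive multiple of $\operatorname{dist}(p,\mathcal P^*)^2$, then $F(z^k)$ tends to zero geometrically.

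**Remark 2.1.** The multipliers stay in the bounded set $\{p\in\mathcal P^f\mid H(p)\ge\bar H-F(z^0)\}$, which does not depend on the cores. Compatibility is therefore needed only there, and every sufficiently small constant step satisfies (5).

## 3. One-Level and Mixed Algorithms for Strongly Convex Costs

**3.1. Preliminaries.** The master problem is now
$$\text{(MP)}\qquad\min_{u\in\mathcal U^f}J(u)+J_1(u),\qquad\text{subject to }\Theta(u)\in-C,$$
where $C$ is a closed convex cone of $\mathcal P$, with dual cone $C^*$. Equalities correspond to $C=\{0\}$.

A mapping $\Theta$ is called convex if $\langle p,\Theta(\cdot)\rangle$ is convex for every $p\in C^*$. We assume this of $\Theta$ and of its model $\Omega$ below. We take $\mathcal P^f=C^*$ and
$$\Phi(u,p)=L(u,p)=J(u)+\langle p,\Theta(u)\rangle .$$

In this section, we assume the following qualification condition: $J+J_1$ is bounded above on some set $\mathcal B\subset\mathcal U^f$ such that $0$ is interior to $\Theta(\mathcal B)+C$. Slater's condition is the case of a single point. The condition gives $H(p)\le\text{const}-\eta\|p\|$ for some $\eta>0$, and hence Assumption (ii) of Theorem 2.1.

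**3.2. Algorithms.** Consider cores
$$\Psi(u,p)=K(u)+\langle p,\Omega(u)\rangle-\tfrac12\langle p,\Gamma p\rangle, \tag{7}$$
where $\Gamma$ is self-adjoint and positive semidefinite. With $\Gamma=0$, we obtain the one-level algorithm (Algorithm 5.1 of Ref. 4, with equal steps).

**Algorithm 3.1.** In Step (ii) of Algorithm 2.1, take for $u^{k+1}$ and $p^{k+1}$ a solution and a multiplier of
$$\min_{u\in\mathcal U^f}K(u)+\langle\epsilon J'(u^k)-K'(u^k),u\rangle+\langle p^k,(\epsilon\Theta'(u^k)-\Omega'(u^k))u\rangle+\epsilon J_1(u),$$
subject to
$$\Omega(u)-\Omega(u^k)+\epsilon\Theta(u^k)\in-C. \tag{8}$$

In the setting of Theorem 5.1 of Ref. 4, $J$ and $K$ have constant Hessians $\mathbf A$ and $\mathbf B$, and $\Theta$ and $\Omega$ have constant derivatives $D$ and $E$. The left-hand side of (4) is then
$$\|\mathbf B^{1/2}(\Delta u+\mathbf A^{-1}D^*\Delta p)\|^2+\langle\Delta p,(D\mathbf A^{-1}E^*+E\mathbf A^{-1}D^*-D\mathbf A^{-1}\mathbf B\mathbf A^{-1}D^*)\Delta p\rangle .$$
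Thus, (4) is *equivalent* to condition (26-1) of Ref. 4. Theorem 2.1 contains Cohen's theorem, apart from his explicit range of steps.

In the nonlinear case, there is a simple sufficient condition.

**Theorem 3.1.** On $\mathcal U^f$, let $J'$ be strongly monotone with constant $a$ and Lipschitz with constant $A$. Let $\Theta'$ be bounded by $\tau$ and Lipschitz with constant $T$ there.

Let the cores have the form (7), with data $K^k,\Omega^k,\Gamma^k$, and satisfy Assumption (iii) of Theorem 2.1. Suppose that $(K^k)'$ is strongly monotone with constant $b$ and that $(\Psi^k)'_u(\cdot,p^k)$ is Lipschitz with constant $B$.

Finally, suppose that there is $\lambda$ such that, for every $k$, every $E=(\Omega^k)'(u)$ with $u\in\mathcal U^f$, and every $q\in\mathcal P$,
$$2\langle q,\Theta(U(p^k,0))-\Theta(U(p^k,E^*q))\rangle+\langle q,\Gamma^kq\rangle\ge\lambda\|q\|^2, \tag{9}$$
and
$$4\tau^2B^2\le a^2b\lambda . \tag{10}$$
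Then, with steps satisfying (5) for $c=\min(b,\lambda)/2$, the conclusions of Theorem 2.1 hold.

For $\Gamma=0$, condition (9) is a law of demand: a tax $q$ on the model constraints must lower the true constraints in the direction $q$. For affine models, once (9) holds with some $\lambda>0$, condition (10) is obtained by multiplying $K^k$ by a small factor. We note three cases.

*Smooth problems.* Let $\mathcal U^f=\mathcal U$, $J_1=0$, and $\Gamma=0$, with data of class $C^2$. Differentiating along $t\mapsto U(p,tE^*q)$ shows that (9) holds whenever
$$\Theta'(u)\,L''_{uu}(u,p)^{-1}E^*$$
is strongly monotone with constant $\lambda/2$, for all $u$ and all $p$ in the set of Remark 2.1. Thus, it suffices that Cohen's condition (26-2) hold uniformly at each point.

*Suppliers and consumers.* Let $u=(x,v)$, with $J$ and $J_1$ additive and $\mathcal U^f$ a product. Let
$$\Theta(u)=Ex+\Theta_0(v),\qquad\Omega(u)=Ex.$$
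The tax moves only $x$, and the first term of (9) is nonnegative by monotonicity. Hence, any strongly monotone $\Gamma$, however small, gives (9).

If $x$ is unconstrained and absent from $J_1$, that term is at least $2\|E^*q\|^2/A$. Then, $\Gamma=0$ suffices for a surjective $E$. The consumers $v$ may have local constraints and nonsmooth costs, and their coupling $\Theta_0$ need not be weak.

*Prices and mixed schemes.* With $\Omega=0$ and $\Gamma=\lambda I$, condition (9) is automatic, and (10) holds for large $\lambda$. The multiplier $p^{k+1}$ is the projection of $p^k+(\epsilon^k/\lambda)\Theta(u^k)$ onto $C^*$. This is the simultaneous version of Algorithm 6.2 of Ref. 4. Under rule (5), it does not need the truncation of multipliers questioned in Remark 6.4 there. If $\Gamma$ vanishes on some constraints and $\Omega$ on the others, Theorem 3.1 covers a mixture of prediction and prices.

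## 4. One-Level Algorithms without Strong Convexity

Condition (9) concerns the response of the true system, which is not defined for, say, a linear cost. We now use the response of the core instead.

Let $\mathcal U=\mathcal X\times\mathcal V$ and $u=(x,v)$, where $\mathcal V=\{0\}$ is allowed. For a strongly convex $K_0$ on $\mathcal X$, define $\varrho(x,e)$ by
$$K_0'(x+\varrho(x,e))=K_0'(x)+e .$$
A saddle point is called *stable* if sequences starting close enough to it remain in any prescribed neighborhood of it.

**Theorem 4.1.** Suppose that the following hold.

(i) $\mathcal U^f=\mathcal X\times\mathcal V^f$, the functional $J_1$ depends only on $v$, and $\Omega$ depends only on $x$.

(ii) On the whole space, $J,\Theta,\Omega$ are convex, and $J'$ is Lipschitz with constant $A>0$. The derivatives $\Theta'$ and $\Omega'$ are bounded by $\tau$ and Lipschitz with constant $T\ge0$.

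(iii) $K(u)=\beta[K_0(x)+K_1(v)]$, where $K_0'$ and $K_1'$ are strongly monotone with constant $b$ and Lipschitz with constant $B$.

(iv) There is $c>0$ such that, for all $u\in\mathcal U^f$ and $q\in\mathcal P$,
$$\langle\Theta'_x(u)^*q,\ \varrho(x,\Omega'(x)^*q)\rangle\ge c\|q\|^2 . \tag{11}$$

Let
$$\beta\ge5\tau^2(A+T\|p^*\|)/(cb^2). \tag{12}$$
Then, for every bounded set of starting points in $\mathcal Z^f$, there is $\bar\epsilon>0$ such that Algorithm 3.1, with any constant step $0<\epsilon\le\bar\epsilon$, has the following properties.

(a) Every auxiliary problem has a solution and a multiplier.

(b) The sequence $\{u^k\}$ is bounded, and $p^k\to p^*$ strongly. The cost tends to its optimal value, and $\operatorname{dist}(\Theta(u^k),-C)\to0$. All weak cluster points of $\{u^k\}$ solve (MP).

(c) If $\mathcal U$ is finite dimensional, the whole sequence $\{u^k\}$ converges.

(d) If $J'$ is strongly monotone, then $z^k\to z^*$ geometrically.

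If $\Omega$ is affine, one $\bar\epsilon$ serves for all starting points, even when $\Theta$ is nonlinear, and every saddle point is stable.

For $K_0=\frac12\|\cdot\|^2$, condition (11) says that $\Theta'_x(u)\Omega'(x)^*$ is uniformly strongly monotone. The model may be far from the true constraints, provided that $\Omega'(x)^*q$ and $\Theta'_x(u)^*q$ make a uniformly acute angle and do not degenerate. The cost plays no role in (11).

**Remark 4.1.** Assumption (i) cannot simply be dropped. Take the equality constraint $\Theta=x_1+2x_2$ and the model $\Omega=-x_1+2x_2$. Then, (11) holds for the Euclidean core. On the feasible set $\{x_2=0\}$, however, (8) forces $x_1^{k+1}=(1+\epsilon)x_1^k$.

The next result shows that the angle condition is sharp.

**Theorem 4.2.** Let $\mathcal X$ and $\mathcal P$ be finite dimensional, and let $p^*$ be interior to $C^*$. Let $D_x,E:\mathcal X\to\mathcal P$ be linear, with $E$ surjective. Suppose that $D_xE^*+ED_x^*$ is not positive definite.

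Then, there is a linear $D_v:\mathcal P\to\mathcal P$ with the following property. For $\mathcal U^f=\mathcal X\times\mathcal P$, $J_1=0$, and
$$\Theta(u)=D_xx+D_vv,\qquad J(u)=\tfrac12\|u\|^2-\langle p^*,\Theta(u)\rangle,$$
$$\Omega(u)=Ex,\qquad K(u)=\tfrac\beta2\|u\|^2,$$
the saddle point $(0,p^*)$ is unstable under Algorithm 3.1, for every $\beta>0$ and every $\epsilon>0$. If $C=\{0\}$, almost every starting point gives an unbounded sequence.

Together, Theorems 4.1 and 4.2 give an equivalence in this setting. Positive definiteness of $D_xE^*+ED_x^*$ is *necessary and sufficient* for the following: for every $D_v$ and every convex cost with Lipschitz derivative admitting a saddle point, some $\beta$ and $\epsilon$ make the algorithm stable and globally convergent.

The cost in Theorem 4.2 has the identity as Hessian. Hence, the same example is unstable exactly at the point where (9), with $\Gamma=0$, fails.

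## 5. Choice of Decomposable Models

Suppose that the variables and constraints are divided among $N$ subsystems, with $\mathcal U^f$ and $C$ products and $J_1$ additive. The auxiliary problem splits when $K$ is additive and the $i$th block of $\Omega$ involves only the variables of subsystem $i$.

**5.1. Dynamic Systems.** Let $x=(x_1,\dots,x_n)$ be a state trajectory, with $x_0$ given, and let $v$ be the control. Take
$$\Theta_t(u)=x_t-f_t(x_{t-1},v),\qquad\Omega_t(x)=x_t-\tilde f_t(x_{t-1}),$$
where $\tilde f_t$ is any decoupled model of the dynamics. For equalities, $f_t$ and $\tilde f_t$ are affine. For inequalities, they are componentwise concave, with bounded Lipschitz derivatives.

Let $\ell$ bound their derivatives with respect to the state. Choose
$$\omega=\max(1,4\ell),\qquad K_0(x)=\tfrac12\sum_t\omega^{-2t}\|x_t\|^2 .$$
With $\tilde q_t=\omega^tq_t$, the left-hand side of (11) is $\langle\tilde q-Q_1\tilde q,\tilde q-Q_2\tilde q\rangle$, where $Q_1$ and $Q_2$ are weighted time shifts of norm at most $1/4$. It is therefore at least $(7/16)\|q\|^2$.

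Theorem 4.1 thus applies *whatever the strength of the coupling between subsystems*, with arbitrary convex constraints on the controls. The constants obtained may deteriorate exponentially with the horizon.

**5.2. General Linear Constraints.** In finite dimension, with a prescribed allocation of the constraints, a block diagonal $E$ making $DE^*+ED^*$ positive definite exists if and only if no nonzero positive semidefinite $X$ makes all diagonal blocks of $XD$ vanish. Indeed, a subspace of symmetric matrices misses the positive definite cone exactly when it is orthogonal to a nonzero positive semidefinite matrix. This is the argument used for diagonal stability in Ref. 12.

If we may choose the allocation and give $v$ a separate weight in the core, the obstruction disappears.

**Theorem 5.1.** Let $\mathcal U=\mathbb R^n$, $C=\{0\}\subset\mathbb R^m$, and $\Theta(u)=Du-d$, with $D$ of rank $m$. There exist an ordered selection $x$ of $m$ coordinates of $u$, an invertible diagonal matrix $E$, and a step $\epsilon>0$, all depending only on $D$, with the following property.

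Let $J$ be convex with a Lipschitz derivative. Let $\mathcal U^f$ and $J_1$ involve only the remaining coordinates $v$, and let the solution set of (MP) be nonempty and bounded. Take
$$\Omega(u)=Ex,\qquad K(u)=\tfrac12\|x\|^2+\tfrac\beta2\|v\|^2 .$$
Then, for all sufficiently large $\beta$ and every starting point, Algorithm 3.1 generates a bounded sequence $\{u^k\}$ whose cluster points solve (MP).

Each scalar constraint goes to the subsystem that owns the corresponding coordinate of $x$. The model is thus decomposable for every partition of the variables. Independent linear inequalities are covered by adding slack variables to $v$. The proof combines the Fisher–Fuller theorem (Refs. 13 and 14) with a two-time-scale argument of the kind used for one-shot methods.

## 6. Discussion and Conclusions

Interaction prediction does not need a quadratic cost, equality constraints, weak coupling, or a good starting point. It is enough that a change of prices in the model move the true constraints in the right direction, and that the core and the step be scaled suitably.

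The movement may be measured by the response of the problem, which calls for a light core (Section 3). It may also be measured by the response of the core, which calls for a heavy one (Section 4). Either condition guarantees the solvability of all the auxiliary problems.

Some limitations remain. The necessity in Theorem 4.2 concerns a class of problems, and an individual problem may converge without the angle condition. For nonlinear constraints, (12) requires an upper bound on the optimal multiplier. Theorem 5.1 gives no rate. Finally, we have not treated a merely convex cost together with implicit constraints on the variables of the model.

## 7. Appendix: Proofs

The existence proofs use a truncation. Suppose that (3) is coercive in $u$ at some $\bar p\in\mathcal P^f$. A convex-concave functional, lower semicontinuous in $u$ and upper semicontinuous in $p$, with this coercivity has a saddle point on
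$$\mathcal U^f\times\{p\in\mathcal P^f\mid\|p-\bar p\|\le R\} \tag{13}$$
for every $R>0$ (Ref. 15, Chapter VI, Proposition 2.2). If its multiplier lies strictly inside the ball, concavity makes it a saddle point on $\mathcal Z^f$.

**7.1. Proof of Theorem 2.1.** Strong convexity in $u$ gives
$$\|U(p,e)-U(p',e')\|\le(\tau\|p-p'\|+\|e-e'\|)/a, \tag{14}$$
and concavity in $p$ gives
$$H(p')\le H(p)+\langle s(p,0),p'-p\rangle . \tag{15}$$

Write $z=z^k$ and $\epsilon=\epsilon^k$. Condition (4) with $\Delta p=0$ shows that (3) is coercive in $u$ at $\bar p=p$. Let $z^+$ be a saddle point of (3), either on (13) or on $\mathcal Z^f$. In the notation of Definition 2.1,
$$\xi:=-\Phi'_u(z)-\Delta w/\epsilon\in\partial J_1(u^+), \tag{16}$$
$$\langle\Phi'_p(z)+\Delta y/\epsilon,\ p'-p^+\rangle\le0\quad\text{for all admissible }p'. \tag{17}$$

We use, in order, (16) with the Lipschitz bound on $\Phi'_u$, concavity in $p$, (15), and (17) with $p'=p$. This gives
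$$\begin{aligned}
\Phi(u^+,p)+J_1(u^+)-\Phi(z)-J_1(u)&\le-\langle\Delta w,\Delta u\rangle/\epsilon+(A^k/2)\|\Delta u\|^2,\\
\Phi(z^+)-\Phi(u^+,p)&\le\langle\Phi'_p(u^+,p),\Delta p\rangle,\\
2H(p)-2H(p^+)&\le-2\langle s(p^+,0),\Delta p\rangle,\\
0&\le\langle\Phi'_p(z)+\Delta y/\epsilon,\Delta p\rangle .
\end{aligned}$$
The left-hand sides add up to $F(z^+)-F(z)$.

By (16),
$$u^+=U\big(p,\ \Delta w/\epsilon+\Phi'_u(z)-\Phi'_u(u^+,p)\big).$$
Hence, (14) and Assumption (i) yield
$$\begin{aligned}
\|\Phi'_p(u^+,p)-s(p,\Delta w/\epsilon)\|&\le(\tau A^k/a)\|\Delta u\|,\\
\|\Phi'_p(z)-\Phi'_p(u^+,p)\|&\le\tau\|\Delta u\|,\\
\|s(p^+,0)-s(p,0)\|&\le\tau(1+\tau/a)\|\Delta p\| .
\end{aligned}$$
Therefore, $F(z^+)-F(z)$ is at most $-1/\epsilon$ times the left-hand side of (4) at $t=\epsilon$, plus the error
$$(A^k/2)\|\Delta u\|^2+\tau(1+2A^k/a)\|\Delta u\|\|\Delta p\|+2\tau(1+\tau/a)\|\Delta p\|^2 .$$
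This error is at most $M^k\|\Delta z\|^2$. By (4) and (5),
$$F(z^+)\le F(z)-(c/2\epsilon)\|\Delta z\|^2 . \tag{18}$$

Since $F\ge0$, (18) bounds $\|\Delta p\|$ independently of $R$. For large $R$, the truncation is inactive. Thus, $z^{k+1}$ exists, and every choice of it satisfies (18).

The second bracket in $F$ is at least $(a/2)\|u-U(p,0)\|^2$. The first is at least
$$\Phi(u^*,p)+J_1(u^*)-H(p)\ge(a/2)\|u^*-U(p,0)\|^2 .$$
This proves the inequality in (6). With Assumption (ii), it shows that $\{z^k\}$ is bounded. The steps therefore lie in a compact subinterval of $(0,\infty)$. By Assumption (iii), $\Delta w$ and $\Delta y$ are $O(\|\Delta z\|)$, uniformly in $k$.

Now, let $z^+=z^{k+1}$. The vector $\Phi'_u(z^+)+\xi$ is a subgradient of $\Phi(\cdot,p^+)+J_1$ at $u^+$, and its norm is $O(\|\Delta z\|)$. By strong convexity, the second bracket of $F(z^+)$ is $O(\|\Delta z\|^2)$, and
$$\|u^+-U(p^+,0)\|=O(\|\Delta z\|).$$
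Consequently, $s(p^+,0)$ differs from $\Phi'_p(z)+\Delta y/\epsilon$ by $O(\|\Delta z\|)$. Apply (15) at $p^+$ and (17), both with $p'\in\mathcal P^*$. For some constant $c_0$, we obtain
$$F(z^+)\le c_0\|\Delta z\|\big(\|\Delta z\|+\operatorname{dist}(p^+,\mathcal P^*)\big). \tag{19}$$

Write $F^k=F(z^k)$. Boundedness, (18), and (19) give $(F^{k+1})^2\le c_0'(F^k-F^{k+1})$. As long as $F^{k+1}>0$, separating the cases $F^{k+1}\ge F^k/2$ and $F^{k+1}<F^k/2$ gives
$$1/F^{k+1}-1/F^k\ge\min\{1/(2c_0'),\,1/F^0\}.$$
This proves (6). The assertion on cluster points follows from the weak upper semicontinuity of $H$.

Under quadratic growth, the distance in (19) is $O(\sqrt{F^{k+1}})$. Hence,
$$F^{k+1}=O(\|\Delta z\|^2)=O(F^k-F^{k+1}),$$
which gives a geometric rate. □

**7.2. Proof of Theorem 3.1.** Only (4) needs verification. We omit the index $k$. Since $\langle p,\Omega(u)\rangle$ is convex-concave on $\mathcal Z^f$,
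$$\langle\Delta w,\Delta u\rangle-\langle\Delta y,\Delta p\rangle\ge b\|\Delta u\|^2+\langle\Delta p,\Gamma\Delta p\rangle .$$

With $E=\Omega'(u^+)$, we have $\|\Delta w-E^*\Delta p\|\le B\|\Delta u\|$. By (14), replacing $\Delta w$ by $E^*\Delta p$ in the third term of (4) changes that term by at most $2(\tau B/a)\|\Delta u\|\|\Delta p\|$.

Apply (9) with $q=\Delta p/t$, and multiply by $t^2$. The left-hand side of (4) is then at least
$$b\|\Delta u\|^2+\lambda\|\Delta p\|^2-2(\tau B/a)\|\Delta u\|\|\Delta p\|.$$
By (10), this is at least $(b\|\Delta u\|^2+\lambda\|\Delta p\|^2)/2$. □

**7.3. Proof of Theorem 4.1.** The vector $-L'_u(z^*)$ belongs to $\partial J_1(u^*)$, so its $x$-component vanishes. Transferring this linear term from $J_1$ to $J$, and adding constants, does not alter the algorithm. We may thus assume that
$$L'_u(z^*)=0,\qquad L(z^*)=J(u^*)=0,\qquad J_1\ge J_1(u^*)=0 .$$
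Put
$$\mu=\beta b,\qquad\nu=cb/\tau,\qquad\gamma=4\beta cb^2/(5\tau^2),$$
$$A_*=A+T\|p^*\|,\qquad B_*=\beta B+T\|p^*\| .$$
By (12), $\gamma\ge4A_*$. Since $\|\varrho(x,e)\|\le\|e\|/b$, condition (11) implies
$$\|\Omega'(x)^*q\|\ge\nu\|q\|,\qquad\|\Theta'_x(u)^*q\|\ge\nu\|q\| . \tag{20}$$
In particular, $p^*$ is unique.

*Step 1. Change of variables.* Let $h=\beta K_0+\langle p^*,\Omega\rangle$. Its derivative is strongly monotone with constant $\mu$ and Lipschitz with constant $B_*$. For $z\in\mathcal Z^f$, define $w$, $\hat x$, and $r$ by
$$w=\beta K_0'(x)+\Omega'(x)^*p=h'(\hat x),\qquad r=\hat x-x .$$
Then, $h'(\hat x)-h'(x)=\Omega'(x)^*(p-p^*)$, so that
$$(\nu/B_*)\|p-p^*\|\le\|r\|\le(\tau/\mu)\|p-p^*\| . \tag{21}$$

Let $q=(p-p^*)/\beta$ and $\varrho=\varrho(x,\Omega'(x)^*q)$. We have
$$\beta[K_0'(x+r)-K_0'(x+\varrho)]=(\Omega'(x)-\Omega'(\hat x))^*p^* .$$
Thus, $\mu\|r-\varrho\|\le T\|p^*\|\|r\|$. Using (11), (12), and $\|r\|\le\tau\|q\|/b$, we get
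$$\langle\Theta'_x(u)^*(p-p^*),r\rangle\ge(\beta c-\tau^2T\|p^*\|/b^2)\|q\|^2\ge\gamma\|r\|^2 . \tag{22}$$

*Step 2. Dissipation.* Set
$$g=(g_x,g_v)=L'_u(z),\qquad G=L(u,p^*)-L(u^*,p),\qquad S=G/2+\gamma\|r\|^2 .$$
We have $L(u^*,p)\le0$. Moreover, $L(\cdot,p^*)$ is nonnegative on $\mathcal U$, and its derivative is Lipschitz with constant $A_*$. Therefore,
$$G\ge L(u,p^*)\ge\|L'_u(u,p^*)\|^2/(2A_*).$$
Since $g=L'_u(u,p^*)+\Theta'(u)^*(p-p^*)$, (22) yields
$$2\langle g_x,r\rangle\ge2\gamma\|r\|^2-2\sqrt{2A_*G}\,\|r\|\ge\gamma\|r\|^2-G/2 .$$
Convexity of $L(\cdot,p)$ gives $\langle g,u-u^*\rangle-\langle p-p^*,\Theta(u)\rangle\ge G$. Adding the two inequalities,
$$\langle g,u-u^*\rangle+2\langle g_x,r\rangle-\langle p-p^*,\Theta(u)\rangle\ge S . \tag{23}$$
By (21), we also have
$$\|g\|^2\le\kappa S,\qquad\kappa=8A_*+2(\tau B_*/\nu)^2/\gamma . \tag{24}$$

*Step 3. Lyapunov functional.* Define
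$$V(z)=\delta_h(x^*,\hat x)+\delta_h(x,\hat x)+\beta\delta_{K_1}(v^*,v),\qquad W=V-\epsilon L .$$
By (21) and the bounds on $h'$ and $K_1'$, there are positive $c_1,c_2$ such that
$$c_1\|z-z^*\|^2\le V(z)\le c_2\|z-z^*\|^2 .$$
Also,
$$L(z)-L(u^*,p)=L(u,p^*)+\langle p-p^*,\Theta(u)-\Theta(u^*)\rangle$$
has absolute value at most $c_3\|z-z^*\|^2$, with $c_3=A_*+\tau$. For $\epsilon\le c_1/(2c_3)$, it follows that
$$(c_1/2)\|z-z^*\|^2\le W(z)\le2c_2\|z-z^*\|^2+\epsilon|L(u^*,p)| . \tag{25}$$
Here,
$$|L(u^*,p)|\le\min\{G,\ \|\Theta(u^*)\|\,\|p-p^*\|\}.$$

Hence, there is $R_0$ such that $W(z^0)\le c_1R_0^2/2$ for all the given starting points and all $\epsilon\le\min\{1,c_1/(2c_3)\}$. Let $\bar B=\beta B$ if $\Omega$ is affine, and $\bar B=B_*+TR_0$ otherwise. We take
$$\bar\epsilon=\min\{1,\ c_1/(2c_3),\ \mu/(24\kappa),\ \mu\nu/(4\tau\bar B)\}. \tag{26}$$
For affine $\Omega$, this does not depend on the starting points.

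*Step 4. Descent.* Suppose that $\|p-p^*\|\le R_0$. Let $z^+$ be a saddle point of the auxiliary problem at $z$, either on $\mathcal Z^f$ or on (13) with $\bar p=p^*$. Then,
$$w^+-w=-\epsilon g_x, \tag{27}$$
$$\beta[K_1'(v)-K_1'(v^+)]-\epsilon g_v\in\epsilon\,\partial J_1(v^+), \tag{28}$$
$$\langle p^*-p^+,\ \Omega(x^+)-\Omega(x)+\epsilon\Theta(u)\rangle\le0 . \tag{29}$$

From (1), (2), and (27),
$$\begin{aligned}
\delta_h(x^*,\hat x^+)-\delta_h(x^*,\hat x)&\le-\epsilon\langle g_x,x-x^*+r\rangle+\epsilon^2\|g\|^2/(2\mu),\\
\delta_h(x,\hat x^+)-\delta_h(x,\hat x)&\le-\epsilon\langle g_x,r\rangle+\epsilon^2\|g\|^2/(2\mu).
\end{aligned}$$

The point $x^+$ minimizes $\beta K_0+\langle p^+,\Omega\rangle-\langle w^+,\cdot\rangle$, which is strongly convex with constant $\mu$. Together with (29), this gives
$$\begin{aligned}
\delta_h(x^+,\hat x^+)-\delta_h(x,\hat x^+)&=h(x^+)-h(x)-\langle w^+,\Delta x\rangle\\
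&\le\langle p^*-p^+,\Omega(x^+)-\Omega(x)\rangle-(\mu/2)\|\Delta x\|^2\\
&\le\epsilon\langle p^+-p^*,\Theta(u)\rangle-(\mu/2)\|\Delta x\|^2 .
\end{aligned}$$

From (1) and (28),
$$\beta[\delta_{K_1}(v^*,v^+)-\delta_{K_1}(v^*,v)]\le-\epsilon\langle g_v,v^+-v^*\rangle-\epsilon J_1(v^+)-(\mu/2)\|\Delta v\|^2 .$$

Adding these four estimates and using (23), we obtain
$$\begin{aligned}
V(z^+)-V(z)\le{}&-\epsilon S-\epsilon J_1(v^+)+\epsilon\langle\Delta p,\Theta(u)\rangle\\
&+\epsilon\|g\|\|\Delta u\|+\epsilon^2\|g\|^2/\mu-(\mu/2)\|\Delta u\|^2 .
\end{aligned} \tag{30}$$

Convexity of $L(\cdot,p^+)$ gives
$$\langle\Delta p,\Theta(u)\rangle=L(u,p^+)-L(z)\le L(z^+)-L(z)+(\|g\|+\tau\|\Delta p\|)\|\Delta u\| .$$
The mapping $\beta K_0'+\Omega'(\cdot)^*p$ is Lipschitz with constant $\bar B$. Hence, by (20) and (27),
$$\nu\|\Delta p\|\le\|\Omega'(x^+)^*\Delta p\|\le\epsilon\|g\|+\bar B\|\Delta u\| .$$

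By (26), $\epsilon\tau\bar B/\nu\le\mu/4$. Since $\bar B\ge\mu$, we also have $\epsilon\tau/\nu\le1/4$. Substitution in (30) yields
$$W(z^+)-W(z)\le-\epsilon S-\epsilon J_1(v^+)+\epsilon^2\|g\|^2/\mu+\tfrac94\epsilon\|g\|\|\Delta u\|-(\mu/4)\|\Delta u\|^2 .$$
By Young's inequality, the last three terms add up to at most
$$12\epsilon^2\|g\|^2/\mu-(\mu/8)\|\Delta u\|^2 .$$
With (24) and (26), we conclude that
$$W(z^+)\le W(z)-\epsilon S/2-\epsilon J_1(v^+)-(\mu/8)\|\Delta u\|^2 . \tag{31}$$

*Step 5. Conclusion.* Suppose that $W(z^k)\le c_1R_0^2/2$, and truncate at $R=R_0+1$. By (25) and (31), the new multiplier lies within $R_0$ of $p^*$, so the truncation is inactive. By induction, (a) holds, (31) holds at every step, and $\|z^k-z^*\|\le R_0$.

Summing (31) and using (21), we find that $G(z^k)$, $\|p^k-p^*\|$, $J_1(v^k)$, and $\|u^{k+1}-u^k\|$ all tend to zero. The vector
$$\Omega(x^{k+1})-\Omega(x^k)+\epsilon\Theta(u^k)$$
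belongs to $-C$ and is orthogonal to $p^{k+1}$. Thus,
$$\operatorname{dist}(\Theta(u^k),-C)\to0,\qquad\langle p^*,\Theta(u^k)\rangle\to0 .$$
Since $0\le L(u^k,p^*)\le G(z^k)$, the cost tends to its optimal value $0$. The functionals $J+J_1$ and $\langle p,\Theta\rangle$, for $p\in C^*$, are weakly lower semicontinuous. This completes (b).

Next, (25) and (31) remain valid with any solution in place of $u^*$, because their constants do not depend on that choice. In finite dimension, choose a cluster point of $\{u^k\}$. The corresponding $W(z^k)$ is nonincreasing and tends to zero along a subsequence. This proves (c). For affine $\Omega$, the same two inequalities give the stability of each saddle point.

Finally, if $J'$ is strongly monotone with constant $a$, then $G\ge(a/2)\|u-u^*\|^2$. By (21) and (25), $W=O(S)$, and (31) gives (d). □

**7.4. Proof of Theorem 4.2.** Choose $\omega>0$ so that $\omega^2EE^*-D_xD_x^*$ is positive definite, and let $D_v$ be its square root. Put $D=[D_x,D_v]$ and $\tilde E=[E,0]$. Then, $DD^*=\omega^2EE^*$.

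By hypothesis, the smallest generalized eigenvalue $\theta$ in
$$(D_xE^*+ED_x^*)q=\theta EE^*q,\qquad q\ne0,$$
is nonpositive. The equation $\zeta^2+\theta\zeta+\omega^2=0$ therefore has a root $\zeta\ne0$ with $\operatorname{Re}\zeta\ge0$. For this root,
$$(\zeta\tilde E+D)(\zeta\tilde E^*+D^*)q=0 . \tag{32}$$

Each auxiliary problem has a unique saddle point, since $E$ is surjective. Because $p^*$ is interior to $C^*$, the iteration near $(0,p^*)$ is the linear one
$$\beta\Delta u+\tilde E^*\Delta p=-\epsilon[u+D^*(p-p^*)],\qquad\tilde E\Delta u=-\epsilon Du .$$
If $C=\{0\}$, this holds everywhere.

By (32), the complex vector
$$u=-(\zeta\tilde E^*+D^*)q,\qquad p-p^*=(1+\beta\zeta)q\ne0$$
is an eigenvector of this iteration, with eigenvalue $1+\epsilon\zeta$. Its modulus exceeds $1$ for every $\epsilon>0$. Both assertions follow. □

**7.5. Proof of Theorem 5.1.** For each $j$, the first $j$ rows of $D$ have rank $j$. We can thus select columns successively so that the resulting $m\times m$ matrix $D_x$ has nonzero leading principal minors.

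The Fisher–Fuller theorem states that such a real matrix can be multiplied by a real diagonal matrix so that the product has only positive eigenvalues (Refs. 13 and 14). Call this diagonal matrix $E^{-1}$. Fix $\epsilon$ so small that
$$N_1=I-\epsilon E^{-1}D_x,\qquad N_2=I-\epsilon E^{-1}D_x^*,$$
which have the same spectrum, have spectral radius less than $1$.

Define
$$X(v)=D_x^{-1}(d-D_vv),\qquad P(v)=-(D_x^*)^{-1}J'_x(X(v),v),\qquad f(v)=J(X(v),v).$$
The functional $f$ is convex, with
$$f'(v)=J'_v(X(v),v)+D_v^*P(v).$$
The mappings $X$, $P$, and $f'$ are Lipschitz.

The auxiliary problems are uniquely solvable, because $E$ is invertible. With $e_1=x-X(v)$ and $e_2=p-P(v)$, their optimality conditions give
$$x^+-X(v)=N_1e_1,\qquad p^+-P(v)=N_2e_2+O(\|e_1\|).$$

Choose norms in which $N_1$ and $N_2$ are contractions, and add them with a large weight on the first. This defines a norm $|e|$ for which $|e^+|\le\theta|e|+O(\|\Delta v\|)$, with $0<\theta<1$. Hence,
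$$|e^+|^2\le\theta|e|^2+c_4\|\Delta v\|^2 .$$

The new value $v^+$ satisfies
$$-(\beta/\epsilon)\Delta v-L'_v(z)\in\partial J_1(v^+), \tag{33}$$
and $L'_v(z)=f'(v)+O(|e|)$. Therefore,
$$(f+J_1)(v^+)-(f+J_1)(v)\le-(\beta/\epsilon-c_5)\|\Delta v\|^2+c_5|e|\,\|\Delta v\| .$$

The constants $\theta,c_4,c_5$ depend neither on $\beta$ nor on the starting point. For large $\beta$, the quantity $f+J_1+|e|^2$ thus decreases at each step by at least
$$\tfrac12(1-\theta)|e|^2+\|\Delta v\|^2 .$$
The closed convex functional $f+J_1$ has a nonempty bounded set of minimizers, so its level sets are bounded. It follows that the iterates are bounded, $e\to0$, and $\Delta v\to0$. Passing to the limit in (33) shows that every cluster point solves (MP). □
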